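# Towards the Optimal Multiclass Margin Bound When Neural Collapse Emerges

Claude

*Autonomous unpublished manuscript*

## Abstract

Test accuracy often keeps improving in the terminal phase of training (TPT), while the last layer of a network approaches Neural Collapse (NC). Gao et al. (2023) explain this by a multiclass margin bound with one margin for each pair of classes. In this paper, we determine the optimal form of such a bound. Consider any family of classifiers with $C$ classes, and let $D$ be its shattering dimension at the given pairwise margins. With probability $1-\delta$ over $N$ samples, every classifier with empirical margin loss $\tau$ has test error at most
$$\tau+O\left(\sqrt{\tau\,\frac{D\log(eC/\tau)+\log(1/\delta)}{N}}+\frac{D\log(eCN/D)+\log(1/\delta)}{N}\right),\qquad 1\le D\le N .$$
We prove matching lower bounds, and the one for $\tau=0$ holds under exact NC. When the Rademacher complexity on any $m$ points is $O(1/\sqrt m)$, the TPT rate improves from $C^{3/2}/(\gamma\sqrt N)$ to $C\log(\gamma^2N)/(\gamma^2N)$. To our knowledge, bounds that are tight for all $\tau$ were previously known only for two classes, namely for halfspaces and for votes over a finite base class. Our theorem contains both, and it closes the remaining gap for votes over a VC class.

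## 1 Introduction

Papyan et al. (2020) observed that training a classifier beyond zero training error drives its last-layer features and weights towards a simplex equiangular tight frame (ETF), and that test accuracy tends to improve meanwhile. Gao et al. (2023) connect these observations through margins. They show that the margins grow as the cross-entropy loss tends to zero. Their Multiclass Margin Bound then controls the test error by a sum, over pairs of classes, of a Rademacher complexity divided by the margin of the pair.

This bound decays like $N^{-1/2}$ even when every training point has a large margin, and it grows like $C^{3/2}$. Faster rates are known for general function classes, but they lose several logarithmic factors. We therefore ask the following.

***Question 1: How small a test error do the pairwise training margins guarantee, for an arbitrary model class and any number of classes?***

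Section 4.1 answers this with the bound displayed above. It needs no boundedness of the logits and no linear or convex structure. Its complexity parameter is measured exactly at the margins used in the empirical loss.

***Question 2: Can this guarantee be improved, for instance when the training features have collapsed exactly?***

Section 4.2 shows that, in terms of these parameters, only the constant can be improved. Two models can show exact NC with identical training features, while one has test error zero and the other attains the order of our upper bound.

Our contributions are as follows:

- We prove a multiclass margin bound for arbitrary model classes with optimal dependence on the dimension, the number of classes, the loss level, the sample size and the confidence.
- We deduce a Rademacher version that holds for all pairwise margins simultaneously, and the tight margin bound for voting classifiers over a VC class.
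- We prove matching lower bounds, including one under exact NC.

## 2 Related Work

**Neural Collapse.** Most theory on NC concerns optimization (Fang et al., 2021; Zhu et al., 2021). Galanti et al. (2022) study its role in transfer learning. Hui et al. (2022) observe that collapse on the training set need not extend to the test set. Our starting point is the margin analysis of Gao et al. (2023).

**Generalization Analysis for General Classes.** Rademacher margin bounds (Koltchinskii & Panchenko, 2002; Kakade et al., 2008) have rate $N^{-1/2}$. The classical fat-shattering bounds multiply the dimension by $\log^2N$ (Bartlett, 1998; Shawe-Taylor et al., 1998). Srebro et al. (2010) obtain fast rates from the worst-case Rademacher complexity with a factor $\log^3N$, and Reeve & Kabán (2020) extend this to many classes. Lei et al. (2019), Musayeva et al. (2019) and Foster & Rakhlin (2019) obtain good dependence on $C$, again at the price of powers of $\log N$.

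**Tight Margin Bounds.** The closest results all have $C=2$. Larsen & Schalburg (2025a,b) prove tight bounds for halfspaces and for votes over a finite base class, matching lower bounds of Grønlund et al. (2020a,b). For a base class of VC dimension $v$, Høgsgaard & Larsen (2025) obtain a bound in which both of our logarithms are replaced by $\log s\,(\log\log s)^2$, where $s=\gamma^2N/v$. Høgsgaard (2026) proves the tight bound for this class when $\tau=0$. His argument also applies to other binary classes when $\tau=0$.

**Partial Concepts.** A classifier with a margin is a partial concept (Long, 2001; Alon et al., 2021). Zou (2026) bounds a generalized Rademacher complexity of a binary partial class by $O(\sqrt{D/N})$. This corresponds to our bound for $C=2$ and constant $\tau$. That proof chains over $\varepsilon$-disambiguations, which come from a 2026 manuscript that we know only through Zou's account. As quoted there, their log-size is $O(D\log^2(1/\varepsilon))$. Our approximation step is different: it pays a single logarithm, and the number of classes enters only inside that logarithm.

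## 3 Preliminary

A deep classifier has logits $F(x)=M^Tf(x;w)\in\mathbb R^C$, where $f$ is the feature extractor and $M=[M_1,\dots,M_C]$ is the last layer. We say that it shows *exact NC* on a training set if every training feature of class $y$ equals $M_y$, and $M$ is a simplex ETF. The latter means that $M^TM$ is a positive multiple of $I-\frac1C\mathbf 1\mathbf 1^T$.

Let $\mathcal F$ be the class of all differences $F_y-F_{y'}$, $y\ne y'$, over all classifiers in the model, and suppose these are bounded by $K$. Let $p(y)$ and $N_y$ be the probability and the sample size of class $y$. Apart from the empirical loss and a confidence term, the bound of Gao et al. (2023) is
$$\sum_y p(y)\sum_{y'\neq y}\left(\frac{\mathfrak R_{N_y}(\mathcal F)}{\gamma_{y,y'}}+\sqrt{\frac{\log\log_2(4K/\gamma_{y,y'})}{N_y}}\right),\tag{1}$$
where $\mathfrak R_m$ denotes the Rademacher complexity on $m$ samples.

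## 4 Theoretical Results

**Notations.** Let $C\ge2$ and let $\mathcal S$ be any class of maps $F:\mathcal X\to\mathbb R^C$. The sample $(x_i,y_i)_{i\le N}$ is drawn i.i.d. from a distribution $P$ on a set $\mathcal Z\subseteq\mathcal X\times[C]$. We assume that all events below are measurable, as they are when $\mathcal S$ is a countable class of measurable maps. Write $g_F(x,y,y')=F_y(x)-F_{y'}(x)$. For positive margins $\Gamma=(\gamma_{y,y'})_{y\ne y'}$, put
$$L(F)=P\big(\exists y'\ne y:\ g_F(x,y,y')\le0\big),$$
$$\hat L_\Gamma(F)=\frac1N\#\big\{i:\ \exists y'\neq y_i,\ g_F(x_i,y_i,y')<\gamma_{y_i,y'}\big\}.$$
A training point is thus counted once, however many margins it violates. Logarithms are natural, $\operatorname{Log}s=\max\{1,\log s\}$, and $0\log(1/0)=0$. The letter $c$ denotes an absolute constant, which may differ between statements.

### 4.1 Generalization Guaranteed by Pairwise Margins

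This section answers ***Question 1***. We measure complexity by the fat-shattering dimension of the pairwise differences with the levels fixed. Related multiclass dimensions are studied by Guermeur (2007).

**Definition 4.1 (Pairwise Margin Dimension).** Triples $(x_i,y_i,y_i')_{i\le m}$ with $(x_i,y_i)\in\mathcal Z$ and $y_i'\ne y_i$ are *$\Gamma$-shattered* if for every $I\subseteq[m]$ there is an $F\in\mathcal S$ with
$$g_F(x_i,y_i,y_i')\le0\quad(i\in I),\qquad g_F(x_i,y_i,y'_i)\ge\gamma_{y_i,y_i'}\quad(i\notin I).$$
The supremum of such $m$ is denoted $\dim(\mathcal S,\Gamma)$.

**Theorem 4.2 (Optimal Multiclass Margin Bound).** *Fix $\Gamma$, $\delta\in(0,1)$ and $D\ge\max\{1,\dim(\mathcal S,\Gamma)\}$. With probability at least $1-\delta$, every $F\in\mathcal S$ satisfies*
$$L(F)-\hat L_\Gamma(F)\le c\sqrt{L(F)\,\frac{D\log(eC/L(F))+\log(1/\delta)}N},\tag{2}$$
*and also $L(F)\le\Psi(\hat L_\Gamma(F),D)$, where*
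$$\Psi(\tau,D)=\tau+c\left(\sqrt{\tau\,\frac{D\log(eC/\tau)+\log(1/\delta)}{N}}+\frac{D\operatorname{Log}(CN/D)+\log(1/\delta)}{N}\right).\tag{3}$$

The proof is in Appendix A. The next two corollaries, proved in Appendix B, allow the margins to be chosen after training. The first uses the class $\mathcal F$ from (1). Below, the $\sigma_i$ are independent uniform signs.

**Corollary 4.3 (Rademacher Form).** *Let $\kappa>0$, and suppose that*
$$\mathbb E_\sigma\sup_{\phi\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_i\phi(x_i)\le\frac\kappa{\sqrt m}\qquad\text{for all }m\le N\text{ and }x_1,\dots,x_m\in\mathcal X.\tag{4}$$
*With probability at least $1-\delta$, for all $F\in\mathcal S$ and all $\Gamma$ simultaneously,*
$$L(F)\le\Psi\Big(\hat L_\Gamma(F),\ \sum_{y=1}^C\big\lceil\kappa^2/\gamma_y^2\big\rceil\Big),\qquad\text{where }\gamma_y=\min_{y'\neq y}\min\{\gamma_{y,y'},\gamma_{y',y}\}.$$

**Remark 4.4 (The rate during TPT).** During TPT we may take $\Gamma$ to be the attained margins, so that $\hat L_\Gamma=0$. Assume (4), balanced classes and a common margin $\gamma\le\kappa$. Then (1) gives a bound of order at least $C^{3/2}\kappa/(\gamma\sqrt N)$, while Corollary 4.3 gives
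$$L(F)\le c\left(\frac{C\kappa^2}{\gamma^2N}\operatorname{Log}\frac{\gamma^2N}{\kappa^2}+\frac{\log(1/\delta)}N\right).$$
For any value of the empirical loss, the deviation at fixed confidence is $O(\kappa\sqrt{C\log C}/(\gamma\sqrt N))$. The range $K$ no longer appears, and each class pays only for its closest rival. As in (1), the margins are measured relative to the complexity, so rescaling the logits gains nothing.

When all entries of $\Gamma$ equal $\gamma$, we write $\gamma$ in its place. For $C=2$ we use labels $\pm1$ and identify a real function $f$ with the logits $(f/2,-f/2)$, so that the margin is $yf(x)$.

**Corollary 4.5 (Common Margin).** *With probability at least $1-\delta$, the inequality $L(F)\le\Psi(\hat L_\gamma(F),\max\{1,\dim(\mathcal S,\gamma)\})$ holds for all $F\in\mathcal S$ and all $\gamma>0$ at which the dimension is finite. Moreover:*

1. *For $C=2$ and any class, $\dim(\mathcal S,\gamma)$ is at most the fat-shattering dimension at scale $\gamma/2$.*
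2. *For linear classifiers $F(x)=M^Tx$ with $\|M\|_{\mathrm F}\le1$ and $\|x\|\le1$, we have $\dim(\mathcal S,\gamma)\le8/\gamma^2$ for every $C$.*
3. *For $C=2$ and the convex hull of a $\{\pm1\}$-valued class of VC dimension $v\ge 1$, we have $\dim(\mathcal S,\gamma)\le cv/\gamma^2$.*

Item 2 extends the bound of Larsen & Schalburg (2025a) to the multiclass SVM. Item 3 matches the lower bound of Grønlund et al. (2020b) in its range of validity. It therefore closes the gap that Høgsgaard & Larsen (2025) and Høgsgaard (2026) leave at nonzero margin loss.

### 4.2 Optimality under Neural Collapse

We turn to ***Question 2***. Part (a) below matches (2) at every error level, and part (b) matches (3) during TPT. The proof is in Appendix C.

**Theorem 4.6 (Matching Lower Bounds).** *There are absolute constants $c_0,\delta_0>0$ with the following property. Let $C\ge2$ and $1\le D\le N$ be integers, let $0<\delta\le\delta_0$, and let $\Gamma$ be arbitrary. In each case below, there are a distribution with $p(y)=1/C$ and a finite class with $\dim(\mathcal S,\Gamma)\le D$ for which the stated event has probability at least $\delta$.*

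*(a) For any prescribed integer $m\ge2$: some $F\in\mathcal S$ has $L(F)=1/m$ and*
$$L(F)-\hat L_\Gamma(F)\ge c_0\min\left\{L(F),\ \sqrt{L(F)\,\frac{D\log(eC/L(F))+\log(1/\delta)}N}\right\}.$$

*(b) Some $F\in\mathcal S$ has $\hat L_\Gamma(F)=0$ and*
$$L(F)\ge c_0\min\left\{1,\ \frac{D\log(eCN/D)+\log(1/\delta)}N\right\}.$$

**Remark 4.7 (Exact collapse does not help).** Take a common margin $\gamma$. The classifier constructed for (b) outputs $\gamma(e_y-\mathbf 1)$ on every training point of class $y$. Put
$$\Pi=I-\tfrac1C\mathbf1\mathbf1^T,\qquad M=\sqrt\gamma\,\Pi,\qquad f=\Pi F/\sqrt\gamma .$$
Then $M^Tf=\Pi F$ has the same pairwise differences as $F$, and $f(x_i)=M_{y_i}$ for all $i$. This is exact NC. The same class contains a classifier with the same training features and test error zero. In this example, collapsed models generalize differently, in the spirit of the "non-conservative generalization" of Gao et al. (2023), and the difference has the largest order that Theorem 4.2 permits.

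### 4.3 Discussions

Assumption (4) is uniform over samples, which is the usual form of norm-based estimates for networks on bounded inputs. It is stronger than a bound on the average complexity under $P$, which suffices for (1). Some strengthening is necessary for a fast rate. Indeed, let $C=2$, and let the margin be arbitrary in $\{\pm\gamma\}$ on a non-atomic region of mass $\varepsilon$ and equal to $\gamma$ elsewhere. For large $N$ the average complexity is of order $\varepsilon\gamma$, and some interpolating classifier has error $\varepsilon$.

Theorem 4.6 shows optimality among bounds that hold uniformly over the class and depend only on the stated parameters. A particular algorithm can do better, as the hard-margin SVM does (Hanneke & Kontorovich, 2026). Our constants are very large, so the results describe rates and are not numerical certificates.

## 5 Conclusion

We have determined, up to an absolute constant, the generalization guaranteed by pairwise margins for a model class of given dimension. During TPT the guarantee improves quadratically with the normalized margins, up to one necessary logarithm. Exact collapse of the training features does not improve it further.

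## A Proof of Theorem 4.2

We first study a random split of a finite set into a training part and a test part, and return to i.i.d. samples at the end.

Let $T$ be a finite set, let $n\ge|T|$ be real, and let $q,D\ge1$ be integers. We call the elements of $[q]$ *rivals*. Let $\mathcal H\subseteq\{+,-,*\}^{T\times[q]}$ have dimension at most $D$. This means that on no set of $D+1$ pairs does $\mathcal H$ realize all $\{+,-\}$ patterns.

Given a training part $R\subseteq T$, a *witness* for $R$ is a pair of sets $A\subseteq T\setminus R$ and $B\subseteq R$ for which some $h\in\mathcal H$ satisfies both of the following:

- each $i\in A$ has a rival $r(i)$ with $h(i,r(i))=-$;
- $h=+$ on $(R\setminus B)\times[q]$.

Thus $A$ consists of test errors and $B$ contains the training margin violations. The *size* of the witness is $|A|$ and its *gap* is $|A|-|B|$. Intersecting $R$, $A$ and $B$ with a subset of $T$ gives a witness for the restricted class.

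Let $\mathcal E(k,\Delta)$ be the family of all $R$ that have a witness of size at most $k$ and gap at least $\Delta$. Probabilities of such families refer to a uniformly random $R\subseteq T$. For real $0<k\le n$, put
$$\rho=2^{12},\qquad\alpha=24\rho,\qquad\Lambda(k)=D\log\frac{e(q+1)n}k .$$
Then $\Lambda(k)\ge D$ and $\Lambda(k/16)\le4\Lambda(k)$.

We use three standard facts.

- *Sauer's lemma.* On a set of $s$ pairs, the $*$-free patterns of $\mathcal H$ form a class of VC dimension at most $D$, so there are at most $\sum_{j\le D}\binom sj$ of them.
- *Hoeffding's inequality.* A sum of at most $s$ independent uniform signs is at least $\theta>0$ with probability at most $e^{-\theta^2/(2s)}$.
- For an integer $b\ge1$ and a real $a\ge b$,
$$\sum_{j\le b}a^j/j!\le(ea/b)^b.\tag{5}$$

The key lemma produces a short list of sets, one of which nearly separates $A$ from $R\setminus B$. Its proof uses leave-one-out counting as in Haussler et al. (1994). As in Høgsgaard (2026), Sauer's lemma is applied only to subsamples on which the concept has no $*$.

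**Lemma A.1 (Approximation).** *Let $\rho D\le k\le n$. Let $\mathcal E$ be a nonempty family of subsets of $T$, and fix for each $R\in\mathcal E$ a witness $(A,B)$ with $|B|\le|A|\le k$. Then there are a set $U\subseteq T$ with $|U|\le16\rho Dn/k$ and, for each $R_0\subseteq U$, a list $\mathcal G(R_0)$ of at most $e^{\alpha\Lambda(k)}$ subsets of $T\setminus U$, with the following property. For at least half of the $R\in\mathcal E$, some $G\in\mathcal G(R\cap U)$ satisfies*
$$|A\cap U|\le\alpha D\qquad\text{and}\qquad|A\setminus(U\cup G)|+|G\cap(R\setminus B)|\le k/16.\tag{6}$$

*Proof.* **Step 1: the lists.** For $V\subseteq T$ and $E\subseteq T\times[q]$, let $\Phi(V,E)$ be a smallest set $\Phi\subseteq V$ such that some $h'\in\mathcal H$ is $-$ on $E$ and $+$ on $(V\setminus\Phi)\times[q]$. Break ties by a fixed ordering of the subsets of $T$, and put $\Phi(V,E)=\emptyset$ if there is no such set.

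Let $t=\rho D/k\le1$. Draw $U_1,U_2\subseteq T$ independently, each containing every point independently with probability $t$, and put $U=U_1\cup U_2$. For $R_0\subseteq U$, let $\mathcal G(R_0)$ consist of the sets
$$G=\{i\in T\setminus U:\ i\in\Phi(V\cup\{i\},E)\},\qquad V=(R_0\cap U_2)\,\triangle\,J,\tag{7}$$
where $E\subseteq U\times[q]$ and $J\subseteq U$ range over all choices with $|E|+|J|\le\alpha D$.

By Markov's inequality, $|U|\le16tn$ with probability at least $7/8$. In that case $(q+1)|U|\le\alpha D(q+1)n/k$, so (5) bounds the number of choices of $(E,J)$ by $e^{\alpha\Lambda(k)}$.

Now fix $R\in\mathcal E$, together with its witness, a corresponding $h$ and rivals $r(i)$. For $Q\subseteq A$ write $\bar Q=\{(i,r(i)):i\in Q\}$. Put
$$Y=A\cup(R\setminus B),\qquad E=\overline{A\cap U_1},\qquad J=(A\cup B)\cap U_2 .$$
With $R_0=R\cap U$, the set $V$ in (7) is then $Y\cap U_2$. We have $\mathbb E(|E|+|J|)\le3tk=3\rho D$. Hence, with probability at least $7/8$,
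$$|A\cap U|\le|E|+|J|\le\alpha D .$$

**Step 2: $\Phi(V,E)$ is close to $A\cap V$.** Call $Q\subseteq A\cap U_2$ *admissible* if some $h'\in\mathcal H$ is $-$ on $E$ and $+$ on $\bar Q$. The empty set is admissible, as $h$ shows. Let $\zeta$ be the largest size of an admissible set. Subsets of admissible sets are admissible, so there are at least $2^\zeta$ admissible sets.

Consider the pairs $(Q_1,Q)$ of subsets of $A$ such that some concept is $-$ on $\bar Q_1$ and $+$ on $\bar Q$. The two sets are necessarily disjoint. With $W=Q_1\cup Q$,
$$\mathbb P(A\cap U_1=Q_1,\ Q\subseteq U_2)=t^{|W|}(1-t)^{|A|-|Q_1|}\le t^{|W|}(1-t)^{|A|-|W|}.$$
For fixed $W$, these pairs correspond to the $*$-free patterns on $\bar W$. Sauer's lemma and (5) give
$$\mathbb E\,2^\zeta\le\sum_{W\subseteq A}t^{|W|}(1-t)^{|A|-|W|}\sum_{j\le D}\binom{|W|}j=\sum_{j\le D}\binom{|A|}jt^j\le(e\rho)^D .$$
By Jensen's inequality, $\mathbb E\zeta\le D\log_2(e\rho)\le14D$.

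Write $\Phi=\Phi(V,E)$. The concept $h$ shows that $A\cap V$ is a candidate in the definition of $\Phi$. So $|\Phi|\le|A\cap V|$, that is, $|\Phi\setminus A|\le|(A\cap V)\setminus\Phi|$. The concept that certifies $\Phi$ shows that $(A\cap V)\setminus\Phi$ is admissible. Therefore
$$\mathbb E\,|\Phi\,\triangle\,(A\cap V)|\le2\,\mathbb E\zeta\le28D.\tag{8}$$

**Step 3: leave one out.** Call $i\in Y$ *wrong* if it belongs to exactly one of $A$ and $\Phi(V\cup\{i\},E)$. This event depends only on $U_1$ and $U_2\setminus\{i\}$, so it is independent of the event $i\in U_2$. The wrong points in $U_2$ are exactly the elements of $\Phi\triangle(A\cap V)$. By (8), the expected total number of wrong points is at most $28D/t\le k/128$. With probability at least $7/8$ there are thus at most $k/16$ wrong points. For the set $G$ in (7), the sum in (6) counts exactly the wrong points outside $U$.

For each $R\in\mathcal E$, the three events of probability at least $7/8$ hold together with probability at least $5/8$. By averaging, some fixed choice of $(U_1,U_2)$ makes them hold for at least half of $\mathcal E$. ∎

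We use the lemma as follows. Conditionally on $R\cap U$, the list is fixed and $R\setminus U$ is uniform on the subsets of $T\setminus U$. Suppose that, for each fixed $G\subseteq T\setminus U$, condition (6) forces $R\setminus U$ into a family of probability at most $\eta$. A union bound over the list then gives
$$\mathbb P(\mathcal E)\le2e^{\alpha\Lambda(k)}\eta.\tag{9}$$
Condition (6) implies $|G\cap R|\le|B|+k/16\le2k$. By Hoeffding's inequality, this is unlikely for large $G$:
$$|G|>8k\quad\Longrightarrow\quad\mathbb P(|G\cap R|\le2k)\le e^{-|G|/8}\le e^{-k}.\tag{10}$$

We first treat one rival. The case $k=n$ of the next lemma is a tail form of the complexity bound of Zou (2026).

**Lemma A.2 (One Rival).** *If $q=1$, $0<k\le n$ and $u\ge\alpha\Lambda(k)$, then $\mathbb P\big(\mathcal E(k,18\sqrt{ku})\big)\le e^{-u}$.*

*Proof.* Identify $T\times[1]$ with $T$. For $k<1$ the family is empty, since a positive gap requires $|A|\ge1$. By induction on the least $j\ge0$ with $k<16^j$, we may assume the statement at $k/16$ for all sets, classes and admissible $u$.

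If the family is nonempty, then $k\ge18\sqrt{ku}$. Hence $k\ge324u\ge\rho D$ and $\alpha D\le u\le\sqrt{ku}$. Apply Lemma A.1, fix $G$, and suppose that $R$ satisfies (6).

Exchange $+$ and $-$ on $G$ in every concept, and restrict to $T\setminus U$. The resulting class $\mathcal H'$ has dimension at most $D$. The set $R'=(R\setminus U)\triangle G$ is uniform whenever $R\setminus U$ is. Put $Y'=(A\cup(R\setminus B))\setminus U$. The modified $h$ is $+$ on $Y'\cap R'$ and $-$ on $Y'\setminus R'$, so $(Y'\setminus R',\,R'\setminus Y')$ is a witness for $R'$ in $\mathcal H'$. Its size is at most $k/16$ by (6), because
$$Y'\setminus R'=\big(A\setminus(U\cup G)\big)\cup\big(G\cap(R\setminus B)\big).$$
With $s(G)=|G\setminus R|-|G\cap R|$, its gap is
$$|Y'|-|R'|=|A\setminus U|-|B\setminus U|-s(G)\ge17\sqrt{ku}-s(G).$$
So one of the following holds:

1. $|G|>8k$ and $|G\cap R|\le2k$.
2. $|G|\le8k$ and $s(G)\ge8\sqrt{ku}$.
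3. $R'$ has a witness in $\mathcal H'$ of size at most $k/16$ and gap at least $9\sqrt{ku}=18\sqrt{(k/16)(4u)}$.

Each has probability at most $e^{-4u}$. This follows from (10) for the first, from Hoeffding's inequality for the second, and from the induction hypothesis for the third, as $4u\ge\alpha\Lambda(k/16)$. By (9), the family has probability at most $6e^{-3u}\le e^{-u}$. ∎

For general $q$, merge the rivals. Put $h^\vee(i)=-$ if $h(i,r)=-$ for some $r$, put $h^\vee(i)=+$ if $h(i,r)=+$ for all $r$, and put $h^\vee(i)=*$ otherwise. The one-rival class $\mathcal H^\vee$ has the same witnesses as $\mathcal H$. The next lemma is an analogue, for partial classes, of the comparison between the graph and Natarajan dimensions (Ben-David et al., 1995).

**Lemma A.3 (Merging Rivals).** *The dimension of $\mathcal H^\vee$ is at most $9\alpha D\log(e(q+1))$.*

*Proof.* Restrict to a set $T$ shattered by $\mathcal H^\vee$ and take $k=n=|T|$, so that $\Lambda:=\Lambda(k)=D\log(e(q+1))$. Suppose that $n>9\alpha\Lambda$. Every $R\subseteq T$ has the witness $(T\setminus R,\emptyset)$. Apply Lemma A.1 to the family of all $R$. It gives $|U|\le16\rho D\le n/2$.

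Condition (6) now implies that $T\setminus(U\cup R)$ differs from $G$ in at most $n/16\le|T\setminus U|/8$ points. By Hoeffding's inequality, this has probability at most $\exp(-\frac9{32}|T\setminus U|)\le e^{-n/8}$. So (9) gives $1\le2e^{\alpha\Lambda-n/8}<2e^{-\alpha\Lambda/8}<1$, a contradiction. ∎

Applying Lemma A.2 directly to $\mathcal H^\vee$ would multiply the logarithms $\log(e(q+1))$ and $\log(2en/k)$. To obtain their sum instead, we merge rivals only inside $G$, where the second logarithm is a constant.

**Lemma A.4 (Many Rivals).** *If $0<k\le n$ and $u\ge9\alpha^2\Lambda(k)$, then $\mathbb P\big(\mathcal E(k,206\sqrt{ku})\big)\le e^{-u}$.*

*Proof.* Use the same induction as in Lemma A.2. If the family is nonempty, then $k\ge206^2u\ge\rho D$ and $\alpha D\le\sqrt{ku}$. Apply Lemma A.1, fix $G$, and suppose that $R$ satisfies (6).

The gap is the sum of the gaps of the restrictions to $U$, to $G$ and to $T\setminus(U\cup G)$. The first of these is at most $\alpha D\le\sqrt{ku}$. So one of the following holds:

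1. $|G|>8k$ and $|G\cap R|\le2k$.
2. $|G|\le8k$, and the restriction to $G$ has a witness with gap at least $102\sqrt{ku}\ge18\sqrt{(8k)(4u)}$.
3. The restriction to $T\setminus(U\cup G)$ has a witness of size at most $k/16$ and gap at least $103\sqrt{ku}=206\sqrt{(k/16)(4u)}$.

The first and third have probability at most $e^{-4u}$, by (10) and the induction hypothesis. For the second, apply Lemma A.2 to $\mathcal H^\vee$ restricted to $G$, with $(n,k,u)$ replaced by $(8k,8k,4u)$. By Lemma A.3 its hypothesis holds, since
$$\alpha\cdot9\alpha D\log(e(q+1))\cdot\log(2e)\le4u .$$
So the second also has probability at most $e^{-4u}$. Now (9) gives the bound $6e^{-3u}\le e^{-u}$. ∎

*Proof of Theorem 4.2.* Both bounds are nondecreasing in $D$, so we may replace $D$ by $\lfloor D\rfloor$. Fix $\lambda=2^{-j}$ with $j\ge0$, and put
$$n=2N,\qquad q=C-1,\qquad k=N\lambda,\qquad u=9\alpha^2D\log(2eC/\lambda)+\log(1/\delta).$$
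Call a sample *$\lambda$-bad* if some $F$ has $\lambda/2<L(F)\le\lambda$ and $N(L(F)-\hat L_\Gamma(F))>207\sqrt{ku}$. Let $\pi_\lambda$ be the probability of this event. If $\pi_\lambda>0$, then $k>1$.

Draw $2N$ independent examples indexed by $T=[2N]$, and an independent uniform $R\subseteq T$. For each $i$, enumerate its $q$ incorrect labels. Associate with $F$ the concept whose value at example $i$ and incorrect label $y'$ is $-$ if $g_F(x_i,y_i,y')\le0$, is $+$ if $g_F(x_i,y_i,y')\ge\gamma_{y_i,y'}$, and is $*$ otherwise. This class has dimension at most $D$. Conditioning on the examples, Lemma A.4 gives
$$\mathbb P\big(R\in\mathcal E(k,206\sqrt{ku})\big)\le e^{-u}.$$

For a lower bound on the same probability, condition on $R$ instead. With probability at least $1/2$ we have $|R|\le N$. In that case, extend $R$ by a fixed rule to a set $\tilde R$ of size $N$. The examples in $\tilde R$ and in its complement are two independent samples of size $N$.

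The first sample is $\lambda$-bad with probability $\pi_\lambda$; fix a corresponding $F$. The number of errors of $F$ on the second sample has mean $NL(F)$ and variance at most $k$. By Chebyshev's inequality, with probability at least $1/2$ it is at least $a=\lceil NL(F)-\sqrt{2k}\rceil$. Note that $0<a\le k$. Let $A$ consist of $a$ of these errors, and let $B$ be the set of margin violations in $R$. Then $(A,B)$ is a witness for $R$, with gap at least
$$a-N\hat L_\Gamma(F)\ge207\sqrt{ku}-\sqrt{2k}\ge206\sqrt{ku}.$$
Hence $\pi_\lambda\le4e^{-u}\le\delta\lambda/2$.

Summing over $j$, with probability at least $1-\delta$ the sample is $\lambda$-bad for no $\lambda$. For $F$ with $L(F)>0$, choose $\lambda$ with $L(F)\le\lambda<2L(F)$. This gives (2), which is trivial when $L(F)=0$.

It remains to deduce $L\le\Psi(\tau,D)$, where $L=L(F)$ and $\tau=\hat L_\Gamma(F)$. We may assume $D\le N$ and $L>\tau$, as the claim is otherwise trivial. The function $\psi(s)=(D\log(eC/s)+\log(1/\delta))/N$ is decreasing, and (2) reads $L-\tau\le c\sqrt{L\psi(L)}$.

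- If $L\le2\tau$, then $L-\tau\le c\sqrt{2\tau\psi(\tau)}$.
- If $L>2\tau$, then $L\le4c^2\psi(L)$. So either $L\le D/N\le\psi(D/N)$, or $L\le4c^2\psi(D/N)$.

Since $\log(eCN/D)\le2\operatorname{Log}(CN/D)$, the claim follows. ∎

## B Proof of Corollaries 4.3 and 4.5

The function $\Psi$ is nondecreasing in $\tau\in[0,1]$ and in $D$. Replacing $D$ by $16D$, or $\delta$ by $\delta2^{-D}$, changes only the constant $c$.

We bound dimensions by a standard averaging argument (Bartlett & Shawe-Taylor, 1999). Suppose that $m$ triples are shattered, and write $\gamma^{(i)}=\gamma_{y_i,y_i'}$. For each sign vector $\sigma$, some $F$ has $\sigma_i\big(g_F(x_i,y_i,y_i')/\gamma^{(i)}-\frac12\big)\ge\frac12$ for all $i$. Hence
$$\frac m2\le\mathbb E_\sigma\sup_{F\in\mathcal S}\sum_{i=1}^m\sigma_i\frac{g_F(x_i,y_i,y_i')}{\gamma^{(i)}}.\tag{11}$$

*Proof of Corollary 4.3.* For a vector $a$ of $C$ positive integers, put $|a|=\sum_ya_y$. Let $\Gamma^a$ have entries $\kappa/\sqrt{\min\{a_y,a_{y'}\}}$. Suppose that $m\le N$ triples are $\Gamma^a$-shattered. Let $m_y$ and $m'_y$ count the triples with $y_i=y$ and with $y_i'=y$, respectively.

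Write $F_y-F_{y'}=(F_y-F_1)+(F_1-F_{y'})$. Each bracket is zero or belongs to $\mathcal F$. In (11), group the first brackets by $y_i$ and the second by $y_i'$, and take the supremum separately in each group. In a group with label $y$, every weight $1/\gamma^{(i)}$ is at most $\sqrt{a_y}/\kappa$. By the contraction principle, raising the weights to this common value does not decrease the Rademacher average. So (4) and the Cauchy–Schwarz inequality give
$$\frac m2\le\sum_y\sqrt{a_y}\Big(\sqrt{m_y}+\sqrt{m_y'}\Big)\le2\sqrt{m|a|}.$$
Thus $m\le16|a|$. If $16|a|<N$, it follows that $\dim(\mathcal S,\Gamma^a)\le16|a|$. If $16|a|\ge N$, the bound $L\le\Psi(\cdot,16|a|)$ is trivial.

Apply Theorem 4.2 to each $\Gamma^a$ with failure probability $\delta2^{-|a|}$. These probabilities sum to $\delta$. Given any $\Gamma$, take $a_y=\lceil\kappa^2/\gamma_y^2\rceil$. Then $\Gamma^a\le\Gamma$ entrywise, so $\hat L_{\Gamma^a}\le\hat L_\Gamma$, and monotonicity of $\Psi$ finishes the proof. ∎

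*Proof of Corollary 4.5.* For an integer $D\ge1$, let $I_D=\{\gamma>0:\dim(\mathcal S,\gamma)\le D\}$. If $I_D$ is nonempty, choose a nonincreasing sequence in $I_D$ such that every $\gamma\in I_D$ is at least some term of the sequence. Apply Theorem 4.2 to each term with failure probability $\delta2^{-D}$. The events that $L\le\Psi(\hat L_\gamma,D)$ fails for some $F$ increase along the sequence. Their union therefore has probability at most $\delta2^{-D}$, and it contains the failure event of every $\gamma\in I_D$. Summing over $D$ proves the first claim.

For item 1, the inputs of a shattered set are distinct, and they are fat-shattered at scale $\gamma/2$ around the levels $y_i\gamma/2$.

For item 2, (11) gives $m\gamma/2\le\mathbb E\|\sum_i\sigma_ix_i(e_{y_i}-e_{y_i'})^T\|_{\mathrm F}\le\sqrt{2m}$.

For item 3, the supremum in (11) over the convex hull equals the supremum over the base class. A class of VC dimension $v$ satisfies $\mathbb E\sup_h\sum_{i\le m}\sigma_ih(x_i)\le c\sqrt{vm}$ (Vershynin, 2018, Section 8.3). So $m\gamma/2\le c\sqrt{vm}$. ∎

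## C Proof of Theorem 4.6

The construction exploits under-sampled cells, as in Auer & Ortner (2007) and Grønlund et al. (2020a). It also lets the incorrect label select the set of errors, as in Daniely et al. (2015).

We use the reverse Chernoff bound of Klein & Young (2015). Let $X\sim\mathrm{Bin}(n,p)$ with $p\le1/2$ and $\mu=np$. If $0<\varepsilon\le1/2$ and $\varepsilon^2\mu\ge3$, then $\mathbb P(X\le(1-\varepsilon)\mu)\ge e^{-9\varepsilon^2\mu}$.

**Lemma C.1.** *Let $X\sim\mathrm{Bin}(n,p)$ with $p\le1/2$ and $\mu=np$. Then $\mathbb P(X=0)\ge e^{-2\mu}$, and for $u\ge27$,*
$$\mathbb P\Big(X\le\mu-\tfrac13\min\{\mu,\sqrt{\mu u}\}\Big)\ge e^{-u}.$$

*Proof.* The first claim follows from $1-p\ge e^{-2p}$. It implies the second when $\mu\le u/2$. Otherwise, apply the reverse Chernoff bound with $\varepsilon=\sqrt{u/(9\mu)}<1/2$. ∎

*Proof of Theorem 4.6.* **Construction.** Let $q=C-1$, $\nu=N/D\ge1$ and $m\ge2$. Draw $x=(y,b,\xi)$ uniformly from $[C]\times[D]\times[m]^q$ and give it the label $y$. Let $\mathcal Z$ be the set of these labelled points. We call $b$ the *block* of $x$, and write $y\oplus r$ for addition modulo $C$.

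For $\theta\in\big(([q]\times[m])\cup\{\emptyset\}\big)^D$ and $x=(y,b,\xi)$, define $F^\theta_y(x)=0$ and, for $r\in[q]$,
$$F^\theta_{y\oplus r}(x)=\begin{cases}1&\text{if }\theta_b=(r,\xi_r),\\-\gamma_{y,y\oplus r}&\text{otherwise.}\end{cases}$$
A triple in block $b$ has nonpositive margin for exactly one value of $\theta_b$. Consider two triples in the same block. If their values coincide, they cannot receive different signs. If their values differ, they cannot both be nonpositive. So a shattered set has at most one triple per block, and $\dim(\mathcal S,\Gamma)\le D$.

Let $N_b$ be the number of samples in block $b$, and let $n_{b,r,j}$ count those in the *cell* $\{\xi_r=j\}$ of that block. Then
$$L(F^\theta)=\frac{\#\{b:\theta_b\ne\emptyset\}}{Dm},\qquad\hat L_\Gamma(F^\theta)=\frac1N\sum_{b:\,\theta_b\neq\emptyset}n_{b,\theta_b}.$$
Given $N_b$, the cell counts form $q$ independent multinomial vectors. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so for every real $s$,
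$$\mathbb P\Big(\min_{r,j}n_{b,r,j}>s\ \Big|\ N_b\Big)\le\mathbb P\big(\mathrm{Bin}(N_b,1/m)>s\big)^{qm}.\tag{12}$$
We also use the fact that a $[0,1]$-valued variable with mean at least $a$ is at least $a/2$ with probability at least $a/2$.

Put $\beta=1-\exp(-e^{-27})$ and $\delta_0=\beta/16$. In each part it suffices to obtain the $D$-term and the $\delta$-term separately, and to use whichever is larger.

**Part (a).** Let $u=27+\log(qm)\ge\log(eCm)$ and $\mu_b=N_b/m$. Call block $b$ *good* if $N_b\ge\nu/2$ and some cell in it has count at most $\mu_b-\frac13\min\{\mu_b,\sqrt{\mu_bu}\}$.

Since $\mathbb EN_b=\nu$ and $\mathbb EN_b^2\le2\nu^2$, the Paley–Zygmund inequality gives $\mathbb P(N_b\ge\nu/2)\ge1/8$. By Lemma C.1 and (12), each block is good with probability at least $\beta/8$. So with probability at least $\delta_0$, at least $\delta_0D$ blocks are good.

In every block, let $\theta_b$ be a cell of smallest count. That count is at most $\mu_b$. Then $L(F^\theta)=1/m$ and, on the event above,
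$$L(F^\theta)-\hat L_\Gamma(F^\theta)=\frac1N\sum_b(\mu_b-n_{b,\theta_b})\ge\frac{\delta_0}6\min\left\{\frac1m,\sqrt{\frac{Du}{mN}}\right\}.$$

For the $\delta$-term, fix any $\theta$ with no empty entry. Then $N\hat L_\Gamma(F^\theta)\sim\mathrm{Bin}(N,1/m)$, and Lemma C.1 applies with $u=\log(1/\delta)\ge27$.

**Part (b).** Let $\ell=\log(eq\nu)\ge\frac12\log(eC\nu)$ and $m=\max\{2,\lceil8\nu/\ell\rceil\}$. With probability at least $1/2$ we have $N_b\le2\nu$. Given such an $N_b$, each cell of the block is empty with probability at least $e^{-4\nu/m}\ge e^{-\ell/2}$. Moreover,
$$qm\,e^{-\ell/2}\ge\frac{8e^{\ell/2}}{e\,\ell}\ge4 .$$
By (12), each block has an empty cell with probability at least $\frac12(1-e^{-4})\ge\frac14$. So with probability at least $1/8$, at least $D/8$ blocks have one.

Choose an empty cell in each of these blocks, and put $\theta_b=\emptyset$ in the others. Then $\hat L_\Gamma(F^\theta)=0$ and
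$$L(F^\theta)\ge\frac1{8m}\ge\frac1{80}\min\left\{1,\frac{D\ell}N\right\}.$$

For the $\delta$-term, take $m=\max\{2,\lceil2N/\log(1/\delta)\rceil\}$ and fix $\theta$ with no empty entry. Then $\hat L_\Gamma(F^\theta)=0$ with probability at least $e^{-2N/m}\ge\delta$, and $L(F^\theta)=1/m\ge\frac14\min\{1,\log(1/\delta)/N\}$.

In both cases of part (b), $F^\theta$ agrees on the training set with $F^{(\emptyset,\dots,\emptyset)}$, which has test error zero. This is the property used in Remark 4.7. ∎
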